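# Random Costs Close the Integrality Gap of the 2-Edge-Connected Multi-Subgraph Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum-cost 2-edge-connected multi-subgraph problem (2EC) on the complete graph with independent uniform $[0,1]$ costs. In the worst case the subtour-elimination relaxation of 2EC has integrality gap at least $\frac65$. We show that under random costs the gap is $1+o(1)$. The integer and fractional optima converge to the same explicit constant $\beta=1.7707\ldots$, and a polynomial-time algorithm attains this value. The algorithm rests on a rounding theorem that holds for all graphs and costs. We also show that on these random instances every tour, and hence every output of Christofides' algorithm, is more expensive by a constant factor. In particular, the Held–Karp bound of the random shortest-path metric converges to $\beta$ and is not asymptotically tight.

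## 1 Introduction

A network is 2-edge-connected if it stays connected after any one edge fails. In 2EC we buy the cheapest such network, and we may buy an edge twice. Formally, let $G=(V,E)$ be a connected simple graph with costs $c\ge0$, and let $\delta(U)$ be the set of edges with exactly one end in $U$. The subtour-elimination relaxation has feasible region

$$\mathrm{Subtour}(G)=\{x\in[0,2]^E:\ x(\delta(U))\ge2\ \text{ for }\ \emptyset\subsetneq U\subsetneq V\}.$$

Let $z_{LP}$ be the minimum of $cx$ over this region, and let $z_{2EC}$ be the minimum over its integer points. A *tour* is a connected spanning multi-subgraph with all degrees even. Let $z_{TSP}$ be the minimum cost of a tour. Then

$$z_{LP}\le z_{2EC}\le z_{TSP}.$$

In the shortest-path metric of $(G,c)$, the value $z_{TSP}$ is the traveling salesman optimum and $z_{LP}$ is the Held–Karp bound [GB93].

The worst case of $z_{2EC}/z_{LP}$ is at least $\frac65$ [ABE06]. It is at most $\frac32$ [Wol80], and in fact slightly less [KKO21]. It is at most $\frac43$ when the LP optimum is half-integral [BCC+20].

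Carr, Haddadan and Phillips [CHP20] investigate such gaps experimentally. For tree augmentation they draw the costs uniformly at random. For 2EC they use Carr–Vempala points, which are designed to be hard, and compare their solutions with the tours produced by Christofides' algorithm. We ask what their 2EC comparison would show under their random costs. How large is the gap of $\mathrm{Subtour}(G)$ on a typical instance, and does it matter whether we round to a tour?

### 1.1 Algorithms and Theory Contributions

Our first result is deterministic. Let $F/R$ denote the multigraph obtained from $F$ by identifying the vertices in $R$.

**Theorem 1.** *Suppose $G$ has no more than $\nu$ vertex-disjoint cycles. Given $c\ge0$, we can find in polynomial time a spanning multi-subgraph $F$ and a set $R$ of at most $2\nu+1$ vertices such that $c(F)\le z_{LP}$ and $F/R$ is 2-edge-connected.*

The whole integrality gap is therefore paid in connecting $R$. This is useful because a sparse random graph has only $o(n)$ disjoint cycles, even when it takes $\Omega(n)$ vertices to meet all of its cycles.

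To state the limit, let $\xi>\eta>0$ solve

$$e^{-\xi}+e^{-\eta}=1,\qquad \xi+\eta=2(1+\xi)e^{-\xi}.\tag{1}$$

The solution is unique. Indeed, as $\xi$ grows from $\ln2$, the left side of the second equation increases from $2\ln2$ to infinity, while the right side decreases from $1+\ln2$. Numerically $\xi\approx1.01108$ and $\eta\approx0.45228$. Define

$$\beta=\tfrac12(\xi^2-\eta^2)+\xi\eta+2\eta=1.7707\ldots$$

**Theorem 2.** *Give the edges of $K_n$ independent uniform $[0,1]$ costs. Then $z_{LP}\to\beta$ and $z_{2EC}\to\beta$ in probability. Moreover, a polynomial-time algorithm finds a 2-edge-connected multi-subgraph whose cost tends to $\beta$ in probability.*

**Theorem 3.** *There is a constant $\varepsilon_0>0$ such that, for the same costs, $z_{TSP}\ge\beta+\varepsilon_0$ with probability tending to $1$.*

### 1.2 Earlier work on random costs

Several limits are known in this model. The minimum spanning tree tends to $\zeta(3)$ [Fri85], and the minimum edge cover to $0.728\ldots$ [HW10, KS14]. Frieze and Johansson [FJ15] treat two edge-disjoint spanning trees. The minimum Hamilton cycle is asymptotic to the minimum 2-factor [Fri04] and tends to $2.0415\ldots$ [Wäs10]. This last value is the best upper bound on $z_{2EC}$ that we know of, and we know of no earlier determination of the limit of $z_{LP}$ or $z_{2EC}$.

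Karp and Steele [KS85] proposed the shortest-path metric of random costs as a model for the TSP. Bringmann et al. [BEMR15] proved constant-factor guarantees for heuristics in it. For random Euclidean instances, Frieze and Pegden [FP17] separated the TSP from the Held–Karp bound. Theorem 3 gives such a separation for random shortest-path metrics.

We borrow several techniques. Solving a relaxation and then patching is the strategy of [Fri04]. The limit tree, its messages, and the return to $K_n$ through a fractional solution come from Aldous's objective method [Ald01, AS04]. The closest application of that method is [KS14]. Penalties for unserved vertices follow [Wäs09], and the link between messages and LP duality is known for matchings [BBCZ11].

### 1.3 Contribution summary

- We replace the cut constraints by one constraint per vertex and round the resulting relaxation on any graph (Section 2).
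- We obtain an asymptotically optimal algorithm for 2EC under random costs (Section 3).
- We solve the limiting problem in closed form, with matching primal and dual solutions (Sections 4 and 5).
- We use the dual solution to show that the parity condition on tours costs a constant factor (Section 6).

## 2 Rounding on Graphs with Few Disjoint Cycles

In this section we prove Theorem 1. Fix a root $\rho\in V$. We think of each edge as holding two units that it can give to its ends, and of each vertex other than $\rho$ as needing two units.

An *allocation* is a vector $r\ge0$, indexed by ordered pairs of adjacent vertices, with $r_{uv}+r_{vu}\le2$. Here $r_{uv}$ is the amount that $u$ receives from the edge $uv$. Define

$$r(u)=\sum_v r_{uv},\qquad c(r)=\sum_{uv\in E}c_{uv}\max(r_{uv},r_{vu}).$$

For a penalty $\theta>0$, let

$$z_\theta=\min_r\Big\{c(r)+\theta\sum_{u\ne\rho}(2-r(u))^+\Big\}.$$

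**Lemma 4.** *For every $x\in\mathrm{Subtour}(G)$ there is an allocation with $\max(r_{uv},r_{vu})\le x_{uv}$ on every edge and $r(u)\ge2$ for all $u\ne\rho$. In particular $z_\theta\le z_{LP}$.*

*Proof.* This is a flow problem in which each edge $e$ supplies at most $2$ units, of which at most $x_e$ go to either end. By the max-flow min-cut theorem, it suffices to show that every $U\subseteq V\setminus\{\rho\}$ satisfies

$$\sum_{e\subseteq U}\min(2,2x_e)+x(\delta(U))\ge2|U|.$$

Let $W_1,\dots,W_k$ be the components of the graph on $U$ formed by the edges with $x_e\ge1$. The edges inside $W_j$ contribute at least $2(|W_j|-1)$. An edge joining two different components contributes $2x_e$. So the left side is at least $\sum_j\big(2(|W_j|-1)+x(\delta(W_j))\big)\ge2|U|$. ∎

Let $\nu_\theta$ be the maximum number of vertex-disjoint cycles formed by edges of cost at most $2\theta$. We prove a stronger form of Theorem 1.

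**Lemma 5.** *In polynomial time we can find $F$ and $R$ such that $F/R$ is 2-edge-connected, $c(F)\le z_\theta$, and $|R|\le1+2\nu_\theta+z_\theta/\theta$.*

Theorem 1 follows by taking $\theta>2c(E)$, since then $z_\theta/\theta\le z_{LP}/\theta<1$.

*Proof.* Delete the edges of cost greater than $2\theta$. This does not change $z_\theta$, because paying the penalty is no more expensive than using such an edge. Consider the following linear program, which has a variable $s_{uv}$ for each edge and a variable $d_{uv}$ for each ordered pair.

$$\begin{aligned}\min\quad&\sum_{uv\in E}c_{uv}(s_{uv}+d_{uv}+d_{vu})+\theta\sum_{u\ne\rho}p_u\\ \text{s.t.}\quad&p_u+\sum_v(s_{uv}+d_{uv}-d_{vu})\ge2\qquad(u\ne\rho),\\&0\le s\le1,\quad d\ge0,\quad p\ge0.\end{aligned}\tag{2}$$

Given an allocation $r$, set $s_{uv}=(r_{uv}+r_{vu})/2$, $d_{uv}=(r_{uv}-r_{vu})^+/2$ and $p_u=(2-r(u))^+$. This shows that the optimum of (2) is at most $z_\theta$.

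**Claim 1.** *In polynomial time we can find an integer vector of cost at most $z_\theta$ that satisfies the bounds in (2) and all but at most $\nu_\theta$ of its vertex constraints.*

*Proof of the claim.* Add surplus variables and take an optimal extreme point. The columns of the non-integer variables are linearly independent, so they meet at least as many rows as there are such columns. Each column has at most two nonzero entries, all equal to $\pm1$. Each row that is met is met at least twice, because its right-hand side is an integer.

Counting incidences shows that each of these columns meets exactly two rows, and each of these rows meets exactly two columns. The non-integer variables therefore belong to edges and form vertex-disjoint cycles.

A cycle of length two consists of two variables of one edge. The columns of $d_{uv}$ and $d_{vu}$ are dependent, so we may assume that the variables are $s_{uv}$ and $d_{uv}$. Their sum and difference are integers, so $s_{uv}=\frac12$. Move $\frac12$ from $d_{uv}$ to $s_{uv}$. Both become integers, the cost is unchanged, and no vertex receives less.

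The other cycles are cycles of $G$, so there are at most $\nu_\theta$ of them. On each one, drop the constraint of one vertex. There is then a direction, with entries $\pm1$ on the variables of the cycle, that preserves the remaining rows. Choose its sign so that the cost does not increase, and move until some variable becomes an integer. The preserved rows force all variables of the cycle to be integers at that moment. No variable has crossed an integer, so the bounds still hold. ◇

Let $R_0$ consist of $\rho$, the vertices whose constraints were dropped, and the vertices with $p_u\ge1$. Then $|R_0|\le1+\nu_\theta+z_\theta/\theta$. Put $x_{uv}=s_{uv}+d_{uv}+d_{vu}$, and let $F$ contain $\min(2,x_e)$ copies of each edge $e$. Then $c(F)\le z_\theta$.

Call a nonempty set $W\subseteq V$ *weak* if $x(\delta(W))\le1$. If $W$ is weak and disjoint from $R_0$, then summing the constraints over $W$ gives

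$$2|W|\le2\sum_{e\subseteq W}s_e+x(\delta(W))\le2\sum_{e\subseteq W}s_e+1.$$

Since $s$ is binary, $W$ spans at least $|W|$ edges of $G$, and hence contains a cycle. So at most $\nu_\theta$ of the 2-edge-connected components of $F$ are weak and disjoint from $R_0$. Form $R$ by adding one vertex from each of them to $R_0$.

Contracting the 2-edge-connected components of $F$ gives a forest. A weak set is a union of nodes of this forest with at most one edge leaving it, so it contains a node of degree at most one. That node is a weak component, and it meets $R$. Thus every nonempty set disjoint from $R$ has at least two edges of $F$ leaving it, and $F/R$ is 2-edge-connected. ∎

**A lower bound from prices.** The *states* of an edge are the four allocations $(0,0)$, $(1,1)$, $(2,0)$ and $(0,2)$. Suppose the edge has cost $c$ and its ends have prices $y,y'\ge0$. Define

$$w(c,y,y')=\max\{0,\ y+y'-c,\ 2y-2c,\ 2y'-2c\}.$$

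This function is convex and nondecreasing in $(y,y')$. The *slack* of an allocation $(r,r')$ on the edge is

$$c\max(r,r')-yr-y'r'+w(c,y,y').$$

Every state has nonnegative slack, and at least one state has slack zero. Specifically,

$$\begin{array}{ll}(0,0)\text{ has slack zero if}&c\ge y+y',\\(1,1)\text{ has slack zero if}&|y-y'|\le c\le y+y',\\(2,0)\text{ has slack zero if}&c\le y-y'.\end{array}\tag{3}$$

The possible allocations on an edge form two triangles whose corners are states, and the slack is affine on each triangle. So the slack is always nonnegative.

Now let $y\in\mathbb R^V_{\ge0}$, and let $r$ be an allocation with $r(u)\ge2$ for all $u\ne\rho$. Summing over the edges gives

$$c(r)\ \ge\ 2\sum_{u\ne\rho}y_u-\sum_{uv\in E}w(c_{uv},y_u,y_v)+(\text{total slack of }r).\tag{4}$$

## 3 Finding a Near-Optimal Solution under Random Costs

From now on we multiply the random costs by $n$, so they are uniform on $[0,n]$. Let $\mathrm{st}(R)$ be the minimum cost of a tree connecting $R$.

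> **Algorithm 1: Round and patch**
>
> **Input:** costs $c$ and a penalty $\theta$.
> **Output:** a 2-edge-connected multi-subgraph.
>
> 1. Apply Lemma 5 to obtain $F$ and $R$.
> 2. Connect $R$ by a tree of cost at most $2\,\mathrm{st}(R)$, using a minimum spanning tree of $R$ in the shortest-path metric.
> 3. Add two copies of this tree to $F$, keeping at most two copies of each edge.

Every cut either separates $R$ or has a side disjoint from $R$, so the output is feasible. Its cost $\mathrm{ALG}_\theta$ satisfies

$$z_\theta\le z_{LP}\le z_{2EC}\le\mathrm{ALG}_\theta\le z_\theta+4\,\mathrm{st}(R).\tag{5}$$

The set $R$ depends on the costs, and the next lemma allows for this.

**Lemma 6.** *Let $1/n\le\varepsilon\le1$, and let $R$ be any random vertex set with $\mathbb E|R|\le\varepsilon n$. Then $\mathbb E\,\mathrm{st}(R)=O\big(n\sqrt\varepsilon\log(e/\varepsilon)\big)$.*

*Proof.* We may increase the costs to independent exponential variables of mean $n$. Fix a set $S$ of $j$ vertices and a vertex $v\notin S$, and grow the shortest-path tree from $v$ as in [Jan99]. Step $i$ takes an exponential time with mean $\frac1i+\frac1{n-i}$. The vertices arrive in a uniformly random order that is independent of these times.

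Step $i$ is needed to reach $S$ with probability $\binom{n-i}{j}/\binom{n-1}{j}\le\big(\frac{n-i}{n-1}\big)^j$. By Minkowski's inequality,

$$\|\mathrm{dist}(v,S)\|_2\le\sqrt2\sum_{i=1}^{n-1}\Big(\frac1i+\frac1{n-i}\Big)\Big(\frac{n-i}{n-1}\Big)^{j/2}=O\big(\log(en/j)\big).$$

Take $S=\{1,\dots,\lceil\varepsilon n\rceil\}$. Joining each vertex of $S$ to the set of its predecessors costs $O(\varepsilon n\log(e/\varepsilon))$ in expectation. By Cauchy–Schwarz, joining each vertex of $R$ to $S$ has expected cost at most

$$(\mathbb E|R|)^{1/2}\Big(\mathbb E\sum_v\mathrm{dist}(v,S)^2\Big)^{1/2}=O\big(n\sqrt\varepsilon\log(e/\varepsilon)\big).\qquad∎$$

**Proposition 7.** *Uniformly for $2\le\theta\le\log n$,*

$$\mathbb E[\mathrm{ALG}_\theta-z_\theta]\le\big(O(\theta^{-1/2}\log\theta)+o(1)\big)\,n.$$

*Proof.* By Lemma 6, $\mathbb Ez_\theta\le2\,\mathbb E\,\mathrm{st}(V)=O(n)$. Let $\ell=\lfloor\sqrt{\log n}\rfloor$. Among the edges of cost at most $2\theta$, the expected number of cycles of length at most $\ell$ is at most $(2\log n)^\ell=n^{o(1)}$. Hence $\mathbb E\nu_\theta\le n^{o(1)}+n/\ell=o(n)$.

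Lemma 5 now gives $\mathbb E|R|\le(O(1/\theta)+o(1))n$. Apply Lemma 6 and (5). ∎

With $\theta=\lfloor\log n\rfloor$ we obtain $\mathbb E[\mathrm{ALG}_\theta-z_{LP}]=o(n)$. To prove Theorem 2, it remains to identify the limit.

## 4 2EC on the Limit Tree

Seen from one vertex, the scaled complete graph converges to the *Poisson weighted infinite tree* $T$ [Ald01]. In this tree, independently at each vertex, the costs of the edges to its children form a rate-one Poisson process on $(0,\infty)$. Let $o$ be the root. In this section we construct an allocation and prices on $T$ that both have value $\beta$ per vertex.

**Messages.** A *message* is a pair $(Y,X)$ with $0\le Y\le X$. Informally, $X$ and $Y$ are what the sender would pay for a first and a second unit. A message sent along an edge of cost $c$ makes two *offers* to its receiver:

$$\max(c-X,\ Y-c,\ 0)\qquad\text{and}\qquad c+X.$$

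The first offer is at most the second. We require that the message from $u$ to $v$ consist of the two smallest offers, counted with multiplicity, that $u$ receives from its neighbors other than $v$.

Put $B=\xi+\eta$ and $a=\xi-\eta$. From (1) we get $e^\xi=1+e^a$, $Be^\xi=2+2\xi$ and $Be^a=2+a$. For $t\ge0$ define

$$\phi(t)=\frac1{e^{\xi+t}-1},\qquad\psi(t)=Be^{-t}-\phi(t),\qquad H(t)=\int_t^\infty\phi=-\ln(1-e^{-\xi-t}).$$

**Lemma 8.** *There is a law $\mu$ on messages, with $\Pr(Y>t)=\phi(t)$ and $\Pr(X>t)=\psi(t)$, that has the following property. If the children of $o$ send independent messages of law $\mu$, then the two smallest offers to $o$ have law $\mu$.*

*Proof.* We have $\phi(t)\le e^{-a-t}$, with equality at $t=0$, and $\phi'=-\phi(1+\phi)$. Since $B=(2+a)e^{-a}$, it follows that $\psi>\phi$, that $\psi'<0$, and that $\psi(0)=(1+a)e^{-a}<1$. So the set $\mathcal K$ of laws on messages with these two marginals is nonempty. It is convex and weakly compact. Under any law in $\mathcal K$, we have $\mathbb EY=H(0)=\eta$ and $\mathbb EX=B-\eta=\xi$.

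Suppose the children use a law in $\mathcal K$. A child's first offer is at most $t$ exactly when $(Y-t)^+\le c\le X+t$. The number of such children is Poisson with mean

$$\Lambda(t)=\xi+t-H(t)=-\ln\phi(t).$$

A child's second offer is at most $t$ exactly when $c\le t-X$. So the number of children with exactly one offer at most $t$ is Poisson with mean

$$M(t)=\Lambda(t)-\mathbb E(t-X)^+=\xi-H(t)+\int_0^t\psi=2\xi-Be^{-t}.$$

The smallest offer exceeds $t$ with probability $e^{-\Lambda(t)}=\phi(t)$. The second smallest exceeds $t$ with probability

$$e^{-\Lambda(t)}(1+M(t))=\phi(t)\,(Be^\xi-Be^{-t}-1)=\psi(t).$$

Thus the recursion maps $\mathcal K$ into itself.

This map is weakly continuous. The offers are continuous in the messages, and the probability that an edge of cost above $L$ makes an offer below $t$ is at most $\mathbb E(X+t-L)^+$. This bound is the same throughout $\mathcal K$ and tends to $0$ as $L\to\infty$. The Schauder–Tychonoff theorem gives a fixed point $\mu$. ∎

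We now use the standard construction from [Ald01]; see also [KS14, Lemma 1]. By Kolmogorov's theorem, we can choose messages toward the root that obey the rule and have law $\mu$. The rule then determines the messages away from the root.

By the Palm formula for Poisson processes, an edge at the root joins two independent copies of the tree with its upward messages, and its cost has Lebesgue measure. In particular, for $f\ge0$,

$$\mathbb E\sum_{v\sim o}f(c_{ov},\text{message to }v,\text{message to }o)=\int_0^\infty\mathbb Ef(c,I,I')\,dc,\tag{6}$$

where $I$ and $I'$ are independent with law $\mu$.

This description is symmetric in the two ends of the edge. By [AL07, Proposition 2.2], such symmetry implies the *mass transport principle*:

$$\mathbb E\sum_uh(o,u)=\mathbb E\sum_uh(u,o)\tag{7}$$

for every nonnegative isomorphism-invariant function $h$ of the tree, its costs, its messages and two marked vertices. One consequence is that a property holding almost surely at $o$ holds almost surely at every vertex.

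**The allocation and the prices.** Consider an edge $uv$ of cost $c$. Write $(Y_u,X_u)$ for the message from $u$ to $v$, and $(Y_v,X_v)$ for the message from $v$ to $u$. Define

$$(r_{uv},r_{vu})=\begin{cases}(0,0)&\text{if }c>X_u+X_v,\\(2,0)&\text{if }c<Y_u-X_v,\\(0,2)&\text{if }c<Y_v-X_u,\\(1,1)&\text{otherwise.}\end{cases}$$

Let $m_1(u)\le m_2(u)\le\cdots$ be all the offers to $u$, and set

$$y_u=\tfrac12\big(m_2(u)+m_3(u)\big).$$

Since $\Lambda(t)\ge t$, we have $\mathbb Ey_o<\infty$.

**Lemma 9.** *Almost surely, (a) every vertex has $r(u)\ge2$, with equality if $y_u>0$, and (b) every edge has slack zero under $r$ and $y$.*

*Proof.* By (6), the cost of an edge almost surely equals none of the thresholds below. Positive offers from different neighbors are almost surely distinct. Let $\alpha\le\alpha'$ be the offers from $v$ to $u$. By definition,

$$r_{uv}\ge1\iff\max(c-X_v,\,Y_v-c)<X_u,\qquad\qquad r_{uv}=2\iff\alpha'<Y_u.$$

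(a) An edge that makes a zero offer to $u$ has $r_{uv}\ge1$. So if $u$ has three or more zero offers, then $r(u)\ge3$ and $y_u=0$. Otherwise the displayed conditions say that $r_{uv}$ counts how many of the two smallest offers to $u$ come from $v$. Then $r(u)=2$.

(b) We check (3) in each state.

*State $(0,0)$.* Here $\alpha=c-X_v>X_u$, so $m_2(u)=X_u$ and $m_3(u)\le c-X_v$. Hence

$$y_u\le\tfrac12(c+X_u-X_v).\tag{8}$$

Adding the same bound for $v$ gives $y_u+y_v\le c$.

*State $(2,0)$.* Here $\alpha'<Y_u$, so $m_2(u)=c+X_v$ and $m_3(u)=Y_u$. The first offer from $u$ to $v$ is $Y_u-c>X_v$, so $m_2(v)=X_v$ and $m_3(v)\le Y_u-c$. Hence $y_u-y_v\ge c$. The state $(0,2)$ is symmetric.

*State $(1,1)$.* Here $\alpha\le X_u$ and $Y_u\le\alpha'$, so

$$m_2(u)=\max(Y_u,\ c-X_v,\ Y_v-c),\qquad m_3(u)=\min(X_u,\ c+X_v).$$

The symmetric formulas hold for $v$. They give $m_2(u)+m_3(v)\ge c$ and $m_2(v)+m_3(u)\ge c$, so $y_u+y_v\ge c$. They also give $|m_j(u)-m_j(v)|\le c$ for $j=2,3$, so $|y_u-y_v|\le c$. ∎

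Write $w_{uv}=w(c_{uv},y_u,y_v)$.

**Lemma 10.** *We have*

$$\tfrac12\,\mathbb E\sum_{v\sim o}c_{ov}\max(r_{ov},r_{vo})\ =\ \beta\ =\ 2\,\mathbb Ey_o-\tfrac12\,\mathbb E\sum_{v\sim o}w_{ov}.$$

*Proof.* Let $(Y,X)$ and $(Y',X')$ be independent with law $\mu$. By (6), the left side equals

$$\tfrac14\,\mathbb E(X+X')^2+\tfrac12\,\mathbb E\big((Y-X')^+\big)^2.$$

All integrals below are over $(0,\infty)$. The first term is $\frac12\xi^2+\int t\psi=\frac12\xi^2+B-\int H$. The second term is $\int H(1-\psi)$. Their sum is $\frac12\xi^2+B-\int H\psi$.

We have $\int H\phi=\frac12\eta^2$ and $\int H(t)e^{-t}\,dt=1-\eta e^a$. So

$$\int H\psi=B-\eta(2+\xi-\eta)-\tfrac12\eta^2,$$

and the left side equals $\beta$.

For the second equality, Lemma 9(b) gives $c_{ov}\max(r_{ov},r_{vo})=y_or_{ov}+y_vr_{vo}-w_{ov}$. Sum over $v$ and take expectations. By (7) and Lemma 9(a), each of the first two terms on the right contributes $\mathbb E[y_or(o)]=2\,\mathbb Ey_o$. ∎

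**Solutions that depend only on the costs.** The messages may involve randomness beyond the costs, so we average it out. Let $\bar r$, $\bar y$ and $\bar w$ be the conditional expectations of $r$, $y$ and $w$ given the tree $T$ with its costs.

These averages do not depend on the choice of root. To see this, let $Z_u$ be $y_u$, or the value of $r$ or $w$ on the $i$th cheapest edge at $u$. Write $\mathbb E[Z_o\mid T]=\bar Z(T,o)$. For any $h\ge0$ that depends only on the costs, two uses of (7) give

$$\mathbb E\sum_uh(o,u)Z_u=\mathbb E\sum_uh(u,o)Z_o=\mathbb E\sum_uh(u,o)\bar Z(T,o)=\mathbb E\sum_uh(o,u)\bar Z(T,u).$$

Hence $\mathbb E[Z_u\mid T]=\bar Z(T,u)$ for every $u$.

**Lemma 11.**

*(a) The vector $\bar r$ is an allocation with $\bar r(u)\ge2$ for all $u$, and $\frac12\mathbb E\sum_{v\sim o}c_{ov}\max(\bar r_{ov},\bar r_{vo})\le\beta$.*

*(b) We have $2\,\mathbb E\bar y_o-\frac12\mathbb E\sum_{v\sim o}w(c_{ov},\bar y_o,\bar y_v)=\beta$.*

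*(c) The slack of any fixed state of an edge under $\bar y$ is the conditional expectation, given $T$, of its slack under $y$.*

*Proof.* Part (a) follows from Lemmas 9 and 10 and Jensen's inequality. Jensen's inequality also gives $w(c_{uv},\bar y_u,\bar y_v)\le\bar w_{uv}$.

The slack of $r$ under $\bar y$ is nonnegative. Summing this inequality at $o$ and using (7), we get

$$2\beta+\mathbb E\sum_{v\sim o}w(c_{ov},\bar y_o,\bar y_v)\ \ge\ 2\,\mathbb E[\bar y_or(o)]\ \ge\ 4\,\mathbb E\bar y_o\ =\ 2\beta+\mathbb E\sum_{v\sim o}\bar w_{ov}.$$

The last step is Lemma 10. Therefore $w(c_{uv},\bar y_u,\bar y_v)=\bar w_{uv}$ almost surely, which gives (b) and (c). ∎

## 5 The Limiting Cost on $K_n$

In this section we complete the proof of Theorem 2. In the graph of edges of cost at most $k$, let $N_k(u)$ be the weighted subgraph induced by the vertices within $k$ steps of $u$.

Let $f(u)$ be a measurable function of $N_k(u)$ whose absolute value is at most a constant times one plus the degree of $u$ in $N_k(u)$. Then

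$$\frac1n\sum_{u\in V(K_n)}f(u)\ \to\ \mathbb Ef(o)\quad\text{in probability.}\tag{9}$$

Indeed, the edges of cost at most $k$ form the random graph $G(n,k/n)$ with independent uniform costs. The neighborhoods of two fixed vertices converge in total variation to independent copies of $N_k(o)$, and the degrees have bounded moments. Chebyshev's inequality gives (9).

A conditional expectation given $N_k(o)$ is a function of a finite weighted rooted tree. We evaluate this function at any vertex $u$ of $T$ or $K_n$ by applying it to $N_k(u)$. If $N_k(u)$ is not a tree, we use the value $0$. On $T$, martingale convergence as $k\to\infty$ holds almost surely at $o$, and hence at every vertex.

**The lower bound.** Fix $\theta$, and for $k\ge2\theta+1$ define

$$y^k_u=\min\big(\theta,\ \mathbb E[\bar y_u\mid N_k(u)]\big),\qquad D_{\theta,k}=2\,\mathbb Ey^k_o-\tfrac12\,\mathbb E\sum_{v\sim o}w(c_{ov},y^k_o,y^k_v).$$

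Under these prices $w\le2\theta$, and $w$ vanishes on edges of cost above $2\theta$. On $T$ we have $y^k_u\to\min(\theta,\bar y_u)$. Dominated convergence, the monotonicity of $w$ and Lemma 11(b) give

$$\lim_{k\to\infty}D_{\theta,k}\ \ge\ \beta-2\,\mathbb E(\bar y_o-\theta)^+.\tag{10}$$

On $K_n$, Lemma 4, (4) and (9) give $z_{LP}\ge(D_{\theta,k}-o(1))n$ in probability. Taking $\theta$ and then $k$ large shows that $z_{LP}\ge(\beta-o(1))n$ in probability.

**The upper bound.** Fix $\theta$ and $L$, and let $k\ge L$. Put $\tilde r_{uv}=\mathbb E[\bar r_{uv}\mid N_k(u)]$ if $c_{uv}\le L$, and $\tilde r_{uv}=0$ otherwise. Divide both values on each edge by $\max(1,(\tilde r_{uv}+\tilde r_{vu})/2)$ to obtain an allocation $r^k$. By (9), in probability,

$$\frac{z_\theta}n\ \le\ \tfrac12\,\mathbb E\sum_{v\sim o}c_{ov}\max(r^k_{ov},r^k_{vo})+\theta\,\mathbb E\big(2-r^k(o)\big)^++o(1).$$

On $T$ we have $r^k_{uv}\to\bar r_{uv}\mathbf 1[c_{uv}\le L]$. Let $k\to\infty$ and then $L\to\infty$. By dominated convergence and Lemma 11(a), the first term has limit at most $\beta$ and the second tends to $0$. Thus $z_\theta\le(\beta+o(1))n$ in probability, for each fixed $\theta$.

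Given $\varepsilon>0$, Proposition 7 and Markov's inequality give a fixed $\theta$ for which $z_{2EC}\le z_\theta+\varepsilon n$ with probability at least $1-\varepsilon-o(1)$. Hence $z_{2EC}\le(\beta+o(1))n$ in probability. Together with the lower bound and the conclusion of Section 3, this proves Theorem 2. ∎

## 6 Comparison between Tours and 2EC

In this section we prove Theorem 3. We find a linear number of cuts at which the prices force an odd number of single edges.

An optimal tour uses each edge at most twice. Give its unused edges state $(0,0)$ and its single edges state $(1,1)$. Choose a spanning tree of the tour rooted at $\rho$. A doubled tree edge gives both units to its child end, and any other doubled edge gives both units to either end.

Every vertex $u\ne\rho$ receives an even number of units, and at least one comes from its parent edge. So $r(u)\ge2$ and $c(r)=z_{TSP}$. Since all degrees are even, *every cut contains an even number of edges in state $(1,1)$*.

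Call an edge *cheap* if its cost is at most $2$. Given prices and $\gamma>0$, call a vertex $u$ a *$\gamma$-hub* if the following hold, where $y,y'$ denote the prices at the ends of an edge.

1. The vertex $u$ has exactly three cheap edges $uv_1,uv_2,uv_3$. Each $v_i$ has exactly one other cheap edge $v_iv_i'$, and this edge leaves $W_u=\{u,v_1,v_2,v_3\}$.
2. Each edge $v_iv'_i$ satisfies $|y-y'|+\gamma\le c\le y+y'-\gamma$.
3. Every other edge of $\delta(W_u)$ satisfies $c\ge y+y'+\gamma$.

Call $(1,1)$ the *designated* state of the three edges $v_iv_i'$, and $(0,0)$ the designated state of the other edges of $\delta(W_u)$. Some state always has slack zero. So conditions 2 and 3 are equivalent to requiring that every non-designated state have slack at least $\gamma$.

By parity, a tour uses a non-designated state on some edge of $\delta(W_u)$. A vertex lies in at most two of the sets $W_u$, so an edge lies in at most four of their cuts. From (4) we get

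$$z_{TSP}\ \ge\ 2\sum_{u\ne\rho}y_u-\sum_{uv}w(c_{uv},y_u,y_v)+\frac\gamma4\cdot\#\{\gamma\text{-hubs}\}.\tag{11}$$

**Lemma 12.** *For some $\gamma\in(0,1)$, the root of $T$ is a $\gamma$-hub under $\bar y$ with probability $\pi>0$.*

*Proof.* Call a child *near* if the cost $c$ of its parent edge and its upward message $(Y,X)$ satisfy $c-X<10$. The near children of a vertex form a Poisson process with finite mean $\xi+10$. Let $\mathcal E$ be the following event.

- The root has exactly three near children $v_1,v_2,v_3$, at costs $c_i\in[1,1.1]$.
- Each $v_i$ has exactly one near child $v_i'$, at cost $c_i'\in[1,1.1]$.
- The upward message of each $v_i'$ has $Y=0$ and $X\ge3$.

This event has positive probability provided that $\mu(Y=0,\,X\ge3)>0$. Since $\psi(3)>\phi(3)$, we have $\mu(Y\le3<X)>0$. So with positive probability a vertex has exactly one child making an offer of at most $3$, and that child has $Y<c<X$ and $X>3$. The vertex then sends a message with $Y=0$ and $X\ge3$, as required.

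We compute the prices on $\mathcal E$.

- Each $v_i$ sends $o$ a message with $Y=0$ and $X\ge4$. So $o$ has three zero offers. It has price $0$ and sends $(0,0)$ to every child.
- The three smallest offers to $v_i$ are then $0,c_i,c_i$. So $v_i$ has price $c_i$, and it sends $(c_i,c_i)$ to $v_i'$.
- The three smallest offers to $v_i'$ are then $0$, $|c_i-c_i'|$ and $c_i+c_i'$. So $v_i'$ has price $\max(c_i,c_i')$.

The cost of $v_iv_i'$ and the prices at both of its ends lie in $[1,1.1]$. Condition 2 therefore holds with $\gamma=0.9$.

Any other edge of $\delta(W_o)$ joins a vertex $u\in W_o$ to a child $z$ that is not near. Its messages satisfy $X_u\le1.1$ and $X_z\le c-10$, so its state is $(0,0)$. By (8), $y_z\le c-5$. Since $y_u\le1.1$, condition 3 holds. These edges have cost at least $10$, so condition 1 holds as well. Thus $o$ is a $0.9$-hub under $y$ on $\mathcal E$.

Choose $\kappa\in(0,1]$ such that the event $\Pr(\mathcal E\mid T)\ge\kappa$ has positive probability. Condition 1 depends only on $T$, so it holds on this event. Slacks are nonnegative, so by Lemma 11(c) every non-designated state has slack at least $0.9\kappa$ under $\bar y$ on this event. Take $\gamma=0.9\kappa$. ∎

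Let $\theta\ge3$. Truncating the prices at $\theta$ preserves $\gamma$-hubs. Differences and sums of prices do not increase, and the truncated sum in condition 2 is at least $\min(\theta,y+y')\ge c+\gamma$.

After truncation, condition 3 is automatic for edges of cost above $2\theta+1$, so only finitely many edges matter. Hence a $\gamma$-hub of $T$ under $\bar y$ is a $\gamma/2$-hub under $y^k$ for all large $k$. By Fatou's lemma, for all large $k$ the root is a $\gamma/2$-hub under $y^k$ with probability at least $\pi/2$.

Being such a hub is a function of $N_{k+3}(u)$. So (9) and (11) give

$$z_{TSP}\ \ge\ \Big(D_{\theta,k}+\frac{\gamma\pi}{16}-o(1)\Big)n\quad\text{in probability.}$$

The constants $\gamma$ and $\pi$ do not depend on $\theta$. By (10), we can choose $\theta$ and then $k$ so that $D_{\theta,k}>\beta-\gamma\pi/32$. Theorem 3 follows with $\varepsilon_0=\gamma\pi/32$. ∎

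## 7 Concluding Remarks

Theorem 1 also gives a decomposition of the kind studied in [CHP20]. It holds for every $c\ge0$, so the separation argument of Carr and Vempala [CV04] applies. Every point of $\mathrm{Subtour}(G)$ dominates, with no scaling, a convex combination of multi-subgraphs that each become 2-edge-connected after identifying at most $2\nu+1$ vertices.

Theorem 2 extends to every even connectivity $k$. The cut relaxation for $k$-edge-connected multi-subgraphs has value $\frac k2z_{LP}$, and $\frac k2$ copies of a 2EC solution are feasible. So in the unscaled model the optimum tends to $k\beta/2$.

For experiments, our results show that large instances with independent uniform costs reveal nothing about the worst-case gap of 2EC. They do separate methods that round to tours from methods that round directly to 2-edge-connected subgraphs.

We have not computed $\varepsilon_0$, and we have not shown that $z_{TSP}$ converges. We leave open the limiting ratio $z_{TSP}/z_{LP}$ and the true order of $z_{2EC}-z_{LP}$.

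## References

[ABE06] A. Alexander, S. Boyd, P. Elliott-Magwood. On the integrality gap of the 2-edge connected subgraph problem. Technical report, University of Ottawa, 2006.

[AL07] D. Aldous, R. Lyons. Processes on unimodular random networks. *Electron. J. Probab.* 12, 2007.

[Ald01] D. Aldous. The ζ(2) limit in the random assignment problem. *Random Structures Algorithms* 18, 2001.

[AS04] D. Aldous, J. M. Steele. The objective method. In *Probability on Discrete Structures*, Springer, 2004.

[BBCZ11] M. Bayati, C. Borgs, J. Chayes, R. Zecchina. Belief propagation for weighted b-matchings on arbitrary graphs and its relation to linear programs with integer solutions. *SIAM J. Discrete Math.* 25, 2011.

[BCC+20] S. Boyd, J. Cheriyan, R. Cummings, L. Grout, S. Ibrahimpur, Z. Szigeti, L. Wang. A 4/3-approximation algorithm for the minimum 2-edge connected multisubgraph problem in the half-integral case. arXiv:2008.03327.

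[BEMR15] K. Bringmann, C. Engels, B. Manthey, B. V. R. Rao. Random shortest paths: non-Euclidean instances for metric optimization problems. *Algorithmica* 73, 2015.

[CHP20] R. Carr, A. Haddadan, C. A. Phillips. Fractional decomposition tree algorithm: a tool for studying the integrality gap of integer programs. arXiv:2006.06957.

[CV04] R. Carr, S. Vempala. On the Held–Karp relaxation for the asymmetric and symmetric traveling salesman problems. *Math. Program.* 100, 2004.

[FJ15] A. Frieze, T. Johansson. On edge disjoint spanning trees in a randomly weighted complete graph. arXiv:1505.03429.

[FP17] A. Frieze, W. Pegden. Separating subadditive Euclidean functionals. *Random Structures Algorithms* 51, 2017.

[Fri85] A. Frieze. On the value of a random minimum spanning tree problem. *Discrete Appl. Math.* 10, 1985.

[Fri04] A. Frieze. On random symmetric travelling salesman problems. *Math. Oper. Res.* 29, 2004.

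[GB93] M. Goemans, D. Bertsimas. Survivable networks, linear programming relaxations and the parsimonious property. *Math. Program.* 60, 1993.

[HW10] M. Hessler, J. Wästlund. Edge cover and polymatroid flow problems. *Electron. J. Probab.* 15, 2010.

[Jan99] S. Janson. One, two and three times log n/n for paths in a complete graph with random weights. *Combin. Probab. Comput.* 8, 1999.

[KKO21] A. Karlin, N. Klein, S. Oveis Gharan. A (slightly) improved bound on the integrality gap of the subtour LP for TSP. arXiv:2105.10043.

[KS85] R. Karp, J. M. Steele. Probabilistic analysis of heuristics. In *The Traveling Salesman Problem*, Wiley, 1985.

[KS14] M. Khandwawala, R. Sundaresan. Belief propagation for optimal edge cover in the random complete graph. *Ann. Appl. Probab.* 24, 2014.

[Wäs09] J. Wästlund. Replica symmetry and combinatorial optimization. arXiv:0908.1920.

[Wäs10] J. Wästlund. The mean field traveling salesman and related problems. *Acta Math.* 204, 2010.

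[Wol80] L. Wolsey. Heuristic analysis, linear programming and branch and bound. *Math. Program. Study* 13, 1980.
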